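# Resource-Sharing Games with Hidden Traitors: The Optimal Guarantee for Every Honest Player Using Pre-Distributed Keys

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an online game in which $m$ players choose resources under bandit feedback, and the bounded i.i.d. reward of each resource is split equally among its users. An unknown set of players is honest. The rest are controlled by an adaptive adversary of unlimited computational power. Let $V_s$ be the maximin value of a known team of $s$ players. We show that when $s$ players are honest, the best long-run reward that can be guaranteed to each of them is $g_s=\min_{s'\ge s}V_{s'}/s'$. One decentralized algorithm attains this for all $s$ at once, and with high probability it comes within $\tilde{\mathcal O}(T^{-1/3})$ of $g_s$ in $T$ time slots. The algorithm knows $T$ and uses private keys, exponentially long in $m$, that a trusted dealer hands out before play. It needs no communication channel, no honest majority, and no knowledge of $s$ or of the mean rewards. We prove that the exponent $1/3$ is optimal for high-probability guarantees, even with known rewards and free communication. We also prove that a key common to all players does not suffice in general.

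## I. Introduction

We study a game played by $m\ge2$ players on $n\ge2$ resources over $T$ time slots. In slot $t$, each player $i$ picks a set $\mathcal A_i(t)$ of $r$ resources, where $1\le r<n$. All picks are simultaneous. Resource $k$ yields a reward $W_k(t)\in[0,1]$, which is split equally among the $S_k(t)$ players that picked it. The vectors $\boldsymbol W(t)$ are i.i.d. with an unknown mean $\boldsymbol E$. Player $i$ then sees $(W_k(t),S_k(t))$ for $k\in\mathcal A_i(t)$, and nothing else. Its time-average reward is

$$R_i(T)=\frac1T\sum_{t=1}^T\sum_{k\in\mathcal A_i(t)}\frac{W_k(t)}{S_k(t)}.$$

This is the game of Wijewardena and Neely [1], who treat every other player as an enemy of player 1 and learn the resulting worst-case value. Cooperative multi-player bandit algorithms instead treat every other player as a friend. The military multiple-access networks that motivate [1] usually lie in between: some radios have been captured, and the others do not know which. We determine what can be guaranteed to the remaining players in this situation.

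### A. Honest Players, Keys, and the Adversary

An *algorithm* consists of a joint distribution of $m$ private keys and a policy for each player. A dealer draws the keys before play, independently of the rewards, and takes no further part. A policy maps the player's key and past feedback to its next action.

A fixed nonempty set $\mathcal H$ of *honest* players follows the algorithm. Neither the dealer nor the honest players know $\mathcal H$ or its size. The other players are *traitors*, and one adversary chooses their actions. It knows the algorithm, the reward distribution, $\mathcal H$, and the entire keys of the traitors. Before each slot it sees all earlier actions and rewards. It has no limit on computation or on the number of attacks.

### B. Worst-Case Reward of a Team

The load vectors that $s$ players can place on the resources form the set

$$\mathcal J_s=\Big\{\boldsymbol y\in\{0,1,\dots,s\}^n:\ \sum_k y_k=sr\Big\}.$$

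If a team places the load $\boldsymbol y$ and the other players place $\boldsymbol x$, the expected total reward of the team is

$$f(\boldsymbol y,\boldsymbol x)=\sum_{k=1}^n\frac{E_ky_k}{y_k+x_k},$$

where $0/0=0$. Define

$$V_s=V_s(\boldsymbol E)=\max_{\pi}\ \min_{\boldsymbol x\in\mathcal J_{m-s}}\mathbb E_{\boldsymbol y\sim\pi}\{f(\boldsymbol y,\boldsymbol x)\},\qquad g_s=\min_{s\le s'\le m}\frac{V_{s'}}{s'},\tag{1}$$

where $\pi$ ranges over distributions on $\mathcal J_s$. Thus $V_s$ is what $s$ players can secure if they know each other and randomize jointly in secret. Section III shows that $g_1=V_1$, which is the value $f^{\text{worst},*}$ of [1]. At the other end, $g_m$ is an equal share of the centralized optimum.

Traitors can behave honestly, so one cannot guarantee more than $g_s$. It is less clear that one can get close to it. A traitor inside the team holds the team's random plan, can pass it to the other traitors, and can abandon its own part of it. The honest players see only anonymous counts on their own resources. We show that these extra powers cost the honest players nothing in the long run.

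### C. Related Work

The algorithm of [1] comes within $\mathcal O(\log T/\sqrt T)$ of $V_1$. Learning the value of an unknown zero-sum game is studied in [2], [3], [4], most recently with polylogarithmic regret on fixed instances. These results concern a single learner. They do not give the larger value that is available when some of the other players are friends.

Multi-player bandit algorithms often communicate through deliberate collisions [5], and some resist a selfish deviator [6]. Sawant et al. [7] consider jammers that follow a specified strategy. Mahesh et al. [8] allow arbitrary attackers, but the defenders know their own number and ranks, and the regret is linear in the number of attacks. Here the traitors are insiders and may attack in every slot.

Sun and Wang [9] study a team with hidden Byzantine members, using a centralized learner and a common, publicly observed reward. Carminati et al. [10] define and compute equilibria of hidden-role games. They simulate a mediator when private channels exist and the adversaries are a minority. The benefit of correlation for a known team is studied in [11] and, for congestion games, in [12]. We know of no earlier work that determines the optimal individual guarantee in a resource-sharing game with an unknown set of traitors.

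### D. Background on Traitor Tracing

Traitor tracing [13] gives users different keys so that the source of a leak can be found. Our keys have the staircase pattern of the Boneh–Shaw fingerprinting code [14], and we remove traitors as they are found, as in dynamic tracing [15]. Individual keys have also been used to identify insiders who jam a control channel [16], [17].

Our setting differs in two ways. There is no trusted tracer, and the effect of a leak may be a small bias on top of jamming that continues in any case. We therefore need a test that charges *every* shortfall below the game value to a traitor. The players must also agree on its outcome. For this we adapt the rising thresholds of Dolev and Strong [18]. Pfitzmann and Waidner [19] showed that a setup phase permits unconditional agreement with any number of faults.

### E. Contributions

We give a decentralized algorithm under which, with high probability, every honest player earns at least $g_{|\mathcal H|}-\tilde{\mathcal O}(T^{-1/3})$ (Theorem 1). The hidden factors are polynomial in $m$ and $n$. The algorithm knows $T$, and each player stores up to $2^{m-1}$ key entries per slot, of which it reads one.

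We then prove three converses (Theorem 2). The value $g_s$ cannot be improved for any instance or any $s$. The exponent $1/3$ cannot be improved for high-probability guarantees, as shown by one instance with known rewards. Thus hidden traitors make the problem harder than the single-player problem of [1]. Finally, there is an instance in which a common key cannot attain $g_s$.

### F. Notation

We write $[a:b]=\{a,\dots,b\}$, $z^+=\max\{z,0\}$, and $\operatorname{clip}(z)=\min\{1,z^+\}$. Logarithms are natural, and $\mathcal O(\cdot)$ hides only absolute constants. For $j$ in a set $\mathcal K$ of players, $\operatorname{rk}(j)\in[1:|\mathcal K|]$ is the position of $j$ when $\mathcal K$ is listed in increasing order.

## II. Bandit Algorithm

Each honest player keeps an estimate $\hat{\boldsymbol E}\in[0,1]^n$ and a set $\mathcal K$ of players that are still trusted. The members of $\mathcal K$ play the maximin policy for a team of size $s=|\mathcal K|$. Rare secret audits assign blame, and a player with too much blame is removed. We develop these parts before stating the algorithm.

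Fix $\delta\in(0,1)$ and define

$$\Lambda=\log\frac{2^{m+2}m^4nT}{\delta},\quad \eta=\Big(\frac\Lambda T\Big)^{1/3},\quad L=\lceil\eta T\rceil,\quad \Delta=60mn\eta T,\quad \gamma=\frac1{8m}.\tag{2}$$

We assume $\eta\le1/(4m^2)$, since Theorem 1 is trivial otherwise.

The team policy uses Madow's sampling [20], which [1] applies to one player. Let $\boldsymbol p\in[0,1]^n$ satisfy $\sum_kp_k=r$, and put $\Pi_k=p_1+\dots+p_k$ and $\Pi_0=0$. For a *seed* $\omega\in[0,1)$ and $j\in\mathcal K$, define

$$\mathcal A_j[\omega]=\Big\{k:\ [\Pi_{k-1},\Pi_k)\text{ contains a point of }\ \omega+\frac{\operatorname{rk}(j)}s+\mathbb Z\Big\}.\tag{3}$$

The intervals partition $[0,r)$ and have length at most one, so this set has $r$ elements. Let $\boldsymbol y(\omega)\in\mathcal J_s$ be the resulting team load.

**Lemma 1.** *For every $s$ and $\hat{\boldsymbol E}$ there is a vector $\boldsymbol p$ such that, for uniform $\omega$, every $i\in\mathcal K$, and every $\boldsymbol x\in\mathcal J_{m-s}$,*

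$$\mathbb E\Big\{\sum_{k\in\mathcal A_i[\omega]}\frac{\hat E_k}{y_k(\omega)+x_k}\Big\}\ge\frac{V_s(\hat{\boldsymbol E})}s.$$

*Proof.* Let $\pi$ attain $V_s(\hat{\boldsymbol E})$, and let $s\boldsymbol p$ be its mean. The load $y_k(\omega)$ counts the points of $\omega+\mathbb Z/s$ in an interval of length $p_k$. It therefore has mean $sp_k$ and takes only the values $\lfloor sp_k\rfloor$ and $\lceil sp_k\rceil$.

The map $y\mapsto y/(y+x_k)$ is concave on the nonnegative integers. By Jensen's inequality for its linear interpolation, this two-point law maximizes its expectation among integer laws with mean $sp_k$. Hence the team earns at least $V_s(\hat{\boldsymbol E})$. Adding $1/s$ to $\omega$ modulo one preserves $\boldsymbol y(\omega)$ and shifts the members' actions cyclically. So all members have the same expected reward. ∎

All players select $\boldsymbol p$ from $(s,\hat{\boldsymbol E})$ by the same deterministic rule. Section III gives a linear program for it.

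A traitor who abandons its assigned resource looks like a negative outside load there. We therefore extend Lemma 1 to infeasible loads. For $z\in\mathbb Z$ and $\boldsymbol z\in\mathbb Z^n$, define

$$U_{i,k}(\omega,z)=\frac{\hat E_k\,\mathbf 1[k\in\mathcal A_i[\omega]]}{\max\{1,\,y_k(\omega)+z\}},\qquad U_i(\omega,\boldsymbol z)=\sum_kU_{i,k}(\omega,z_k),$$

$$v(\boldsymbol z)=\sum_k\big[(-z_k)^++(z_k-(m-s))^+\big].$$

**Lemma 2.** *If $\boldsymbol z\in\mathbb Z^n$ and $\sum_kz_k=(m-s)r$, then $\mathbb E\{U_i(\omega,\boldsymbol z)\}\ge V_s(\hat{\boldsymbol E})/s-2v(\boldsymbol z)$ for every $i\in\mathcal K$.*

*Proof.* Move each $z_k$ to the nearest point of $[0:m-s]$. This changes at most $v(\boldsymbol z)$ coordinates and changes the sum by at most $v(\boldsymbol z)$. At most $v(\boldsymbol z)$ further unit changes restore the sum and give a vector $\boldsymbol x\in\mathcal J_{m-s}$. It differs from $\boldsymbol z$ in at most $2v(\boldsymbol z)$ coordinates, and each $U_{i,k}$ lies in $[0,1]$. Now apply Lemma 1 to $\boldsymbol x$. ∎

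**Keys.** The algorithm has a fixed schedule of exploration slots, agreement slots, and play slots. For each play slot $t$ and each nonempty $\mathcal K\subseteq[1:m]$, the dealer makes an independent *draw* with the following independent parts:

- two uniform seeds $\omega$ and $\omega'$;
- a uniform resource $k\in[1:n]$ and a uniform type $\theta\in\{0,1,2\}$;
- a *label*, which equals each pair $(a,\ell)\in\mathcal K\times[0:s]$ with probability $\eta$, and equals "no audit" otherwise.

The probability of an audit is $\varepsilon=s(s+1)\eta\le2m^2\eta\le1/2$.

Each $j\in\mathcal K$ receives a *card* $c_j$. If there is no audit, every card is $\omega$. Under the label $(a,\ell)$, the members of rank greater than $\ell$ receive $\omega$. The members of rank at most $\ell$ receive

- the seed $\omega'$ if $\theta=0$;
- a fixed set of $r$ resources that omits $k$ if $\theta=1$;
- a fixed set of $r$ resources that contains $k$ if $\theta=2$.

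The *auditor* $a$ is also told the whole draw. The other members see only their cards, and players outside $\mathcal K$ receive nothing from this draw. When the card $c$ is a set, we put $\mathcal A_j[c]=c$.

**Play and blame.** In a play slot, an honest player $j$ reads the draw for its current $\mathcal K$. Unless it is the auditor, it picks $\mathcal A_j[c_j]$. An honest auditor $a$ picks a set containing $k$ and computes

$$Z_k=S_k(t)-1-\sum_{j\in\mathcal K\setminus\{a\}}\mathbf 1[k\in\mathcal A_j[c_j]].\tag{4}$$

For $i,j\in\mathcal K$, define the test value $\psi_i$ and the *blame* $b_a(i,j)$ by

$$\psi_i=\begin{cases}U_{i,k}(\omega,Z_k)&\text{if }\theta=0,\\ -2(-Z_k)^+&\text{if }\theta=1,\\ -2(Z_k-(m-s))^+&\text{if }\theta=2,\end{cases}$$

$$b_a(i,j)=\frac{3n}\eta\,\psi_i\,\Big(\mathbf 1[\text{label}=(a,\operatorname{rk}(j))]-\mathbf 1[\text{label}=(a,\operatorname{rk}(j)-1)]\Big).\tag{5}$$

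This is $a$'s estimate of the harm to $i$ that can be attributed to the card of $j$. It is zero when $a$ is not the auditor.

Call a play slot *regular* if all honest players hold the same $\hat{\boldsymbol E}$ and the same $\mathcal K\supseteq\mathcal H$. Let $\boldsymbol X$ be the total load of the traitors. In a regular slot, (4) is the $k$th coordinate of

$$\boldsymbol Z=\boldsymbol X-\sum_{j\in\mathcal K\setminus\mathcal H}\mathbf 1_{\mathcal A_j[c_j]}.\tag{6}$$

This vector has sum $(m-s)r$ and entries in $[-m,m]$. In particular, $|\psi_i|\le2m$.

By conditioning on its coins, we may assume that the adversary is deterministic. Let $\mathcal F_t$ be generated by the entire keys of the traitors, all of the dealer's draws for slots before $t$, and the rewards before $t$. The past play, the states of the honest players, and the load $\boldsymbol X$ in slot $t$ are $\mathcal F_t$-measurable. The next lemma says that honest auditors agree, that honest players are not blamed, and that the blame covers every shortfall.

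**Lemma 3.** *In a regular slot $t$, the following hold for all $a,a'\in\mathcal H$ and $i,j\in\mathcal K$.*

*(a) $\mathbb E\{b_a(i,j)-b_{a'}(i,j)\mid\mathcal F_t\}=0$.*

*(b) If $j\in\mathcal H$, then $\mathbb E\{b_a(i,j)\mid\mathcal F_t\}=0$.*

*(c) With $\hat V=V_s(\hat{\boldsymbol E})/s$,*

$$\mathbb E\Big\{\frac{\mathbf 1[\text{no audit}]}{1-\varepsilon}\big(\hat V-U_a(\omega,\boldsymbol Z)\big)-\sum_{j\in\mathcal K}b_a(a,j)\ \Big|\ \mathcal F_t\Big\}\le0.$$

*Proof.* The pair $(\mathcal K,\hat{\boldsymbol E})$ takes finitely many values in Algorithm 1 below. Fix one of them. The *view* is the part of the draw for $(t,\mathcal K)$ that is given to traitors. The field $\mathcal F_t$ is generated by the view and by variables independent of this draw. Fix the latter variables. Then $\boldsymbol Z$ in (6) is a function of the view, and so is the event that the slot is regular with the chosen pair. It suffices to prove each statement in expectation after multiplying by an arbitrary bounded function $w\ge0$ of the view that vanishes outside this event.

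(a) Exchange the labels $(a,\ell)$ and $(a',\ell)$ for every $\ell$. This preserves the law of the draw, the view, and $\psi_i$. It exchanges $b_a(i,j)$ and $b_{a'}(i,j)$.

(b) Exchange the labels $(a,\operatorname{rk}(j))$ and $(a,\operatorname{rk}(j)-1)$. The only card that changes belongs to $j$, and both $j$ and $a$ are honest. Hence the law, the view, and $\psi_i$ are preserved, while $b_a(i,j)$ changes sign.

(c) Let $w(\omega)$ and $\boldsymbol z(\omega)$ be the values of $w$ and $\boldsymbol Z$ when all traitors in $\mathcal K$ hold the seed $\omega$ and none is the auditor. The no-audit term contributes

$$\mathbb E\big\{w(\omega)\big(\hat V-U_a(\omega,\boldsymbol z(\omega))\big)\big\}.\tag{7}$$

The sum over $j$ telescopes to $\frac{3n}\eta\psi_a\big(\mathbf 1[\text{label}=(a,s)]-\mathbf 1[\text{label}=(a,0)]\big)$.

Under the label $(a,0)$ every card is $\omega$. Averaging over $k$ and $\theta$ gives

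$$\mathbb E\Big\{w\,\frac{3n}\eta\psi_a\mathbf 1[\text{label}=(a,0)]\Big\}=\mathbb E\big\{w(\omega)\big(U_a(\omega,\boldsymbol z(\omega))-2v(\boldsymbol z(\omega))\big)\big\}.\tag{8}$$

Now consider the label $(a,s)$. If $\theta=1$, then $Z_k=X_k\ge0$. If $\theta=2$, then $Z_k=X_k-(s-|\mathcal H|)\le m-s$. In both cases $\psi_a=0$. If $\theta=0$, every card is $\omega'$. Therefore

$$\mathbb E\Big\{w\,\frac{3n}\eta\psi_a\mathbf 1[\text{label}=(a,s)]\Big\}=\mathbb E\big\{w(\omega')\,U_a(\omega,\boldsymbol z(\omega'))\big\}.\tag{9}$$

Add (7) and (8), rename the seed $\omega'$, and subtract (9). The result is

$$\mathbb E\big\{w(\omega')\big(\hat V-2v(\boldsymbol z(\omega'))-U_a(\omega,\boldsymbol z(\omega'))\big)\big\}.$$

Since $\omega$ is independent of $\omega'$, this is at most zero by Lemma 2. ∎

The lemma holds even though the traitors usually know the team's seed, and even if they can recognize some audits by comparing cards.

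The honest players' totals of blame will be close but not equal. The adversary could keep them near a threshold and split the team. The next lemma prevents this, using only the counts $S_1(t)$.

**Lemma 4.** *There is a procedure* Agree *that lasts a fixed number $\mathcal O(m^8\Lambda)$ of slots, in which each player enters a number in $[0,1]$ and outputs a bit. Except with probability $4m^2Te^{-\Lambda}$, every completed call whose honest inputs differ by at most $\gamma$ has the following properties.*

*(a) All honest players output the same bit.*

*(b) The bit is $1$ if some honest input is at least $1/2$.*

*(c) The bit is $0$ if all honest inputs are at most $\gamma$.*

*Proof.* See Appendix A. ∎

**Algorithm 1: Policy of player $a$, stopped after slot $T$**

1. Cover the resources by $\lceil n/r\rceil$ sets of size $r$, and pick each set for $L$ slots. Let $\bar E_k$ be the average observed reward of resource $k$.
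2. Put $d=16m\eta$. For each $k$ and each $h\in[0:\lceil1/d\rceil-1]$, call Agree with input $\operatorname{clip}(\bar E_k/d-h)$. Set $\hat E_k=\min\{1,dN_k\}$, where $N_k$ is the number of calls for $k$ with output $1$.
3. Set $\mathcal K=[1:m]$ and $B_a(i,j)=0$ for all $i,j\in[1:m]$.
4. Repeat the following two steps.
   - *Block.* Compute $\boldsymbol p$ from $(|\mathcal K|,\hat{\boldsymbol E})$ and run $L$ play slots. After each, add $b_a(i,j)$ to $B_a(i,j)$ for all $i,j\in\mathcal K$. If $a\notin\mathcal K$, pick a fixed set throughout the block instead.
   - *Review.* For each $j\in[1:m]$, call Agree with input $\operatorname{clip}\big(\max_iB_a(i,j)/(8m\Delta)\big)$. Remove $j$ from $\mathcal K$ if the output is $1$.

### A. Analysis of the Algorithm

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for every reward distribution on $[0,1]^n$, every nonempty $\mathcal H$, and every adversary. If the honest players run Algorithm 1 with the dealer's keys, then with probability at least $1-\delta$,*

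$$R_a(T)\ \ge\ g_{|\mathcal H|}-C\big(m^3n\,\eta+m^9n^2\eta^2\big)\qquad\text{for all }a\in\mathcal H,$$

*where $\eta=\mathcal O\big(((m+\log(nT/\delta))/T)^{1/3}\big)$ is defined in (2).*

*Proof.* We define a good event, show that every play slot is regular on it, and then add up the losses.

*The good event.* For each choice of indices, let $D_t$ be the expression inside the conditional expectation in part (a), (b), or (c) of Lemma 3. Put $D_t=0$ unless $t$ is a regular play slot with these indices in $\mathcal K$. There are at most $m^4+m^3+m$ such sequences. Each satisfies $\mathbb E\{D_t\mid\mathcal F_t\}\le0$ and $|D_t|\le6mn/\eta$.

Let $\lambda=\eta^2/(30mn)$, so that $\lambda|D_t|\le1/2$. Since $e^{x-x^2}\le1+x$ for $x\ge-1/2$, the process $\exp\big(\sum_{t\le\tau}(\lambda D_t-\lambda^2D_t^2)\big)$ is a supermartingale. By Ville's inequality, except with probability $e^{-\Lambda}$,

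$$\sum_{t\le\tau}D_t\le\lambda\sum_{t\le\tau}D_t^2+\frac\Lambda\lambda\qquad\text{for all }\tau\le T.\tag{10}$$

Let $G$ be the event that all of the following hold.

1. Every honest estimate in step 1 satisfies $|\bar E_k-E_k|\le\eta$.
2. The conclusion of Lemma 4 holds.
3. For every $\mathcal K$ and every block, each label $(a,\ell)$ occurs at most $3\eta L$ times among the draws for $\mathcal K$ in that block.
4. Inequality (10) holds for all the sequences, and each $a\in\mathcal H$ satisfies $\sum_t\sum_{k\in\mathcal A_a(t)}(E_k-W_k(t))/S_k(t)\le r\sqrt{2T\Lambda}$.

Since $L\eta^2\ge\Lambda$, Hoeffding's inequality bounds the failure probability of item 1 by $2mne^{-\Lambda}$. A binomial variable with mean at most $\eta L$ exceeds $3\eta L$ with probability at most $e^{-\eta L}\le e^{-\Lambda}$. So item 3 fails with probability at most $2^{m+1}m^2Te^{-\Lambda}$. By (10) and Azuma's inequality, item 4 fails with probability at most $(m^4+m^3+2m)e^{-\Lambda}$. Each of the four failure probabilities is at most $\delta/4$, and hence $\mathbb P\{G\}\ge1-\delta$. Assume $G$ from now on.

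Within a block, a given sequence $D_t$ is nonzero under at most four audit labels. The number of blocks times $L$ is at most $2T$. So by item 3 the sequence is nonzero in at most $24\eta T$ audit slots. In the other slots $|D_t|\le2n$. Therefore

$$\sum_tD_t^2\le24\eta T\,(6mn/\eta)^2+4n^2T\le900\,m^2n^2T/\eta.$$

Substituting this and $\Lambda=\eta^3T$ into (10) gives

$$\sum_{t\le\tau}D_t\le\Delta\qquad\text{for all }\tau\le T.\tag{11}$$

*Every play slot is regular.* In step 2 the honest inputs differ by at most $2\eta/d=\gamma$, so all honest players obtain the same $\hat{\boldsymbol E}$. By Lemma 4, an honest input of $1$ forces the output $1$, and an honest input of $0$ forces the output $0$. Thus $\lfloor\bar E_k/d\rfloor\le N_k\le\lceil\bar E_k/d\rceil$, and

$$|\hat E_k-E_k|\le d+\eta\le17m\eta.\tag{12}$$

In particular, the first block is regular. Suppose all blocks before some review were regular. Applying (11) to part (a) of Lemma 3, with $a$ and $a'$ in both orders, gives $|B_a(i,j)-B_{a'}(i,j)|\le\Delta$ for honest $a,a'$. The honest inputs therefore differ by at most $\gamma$, and all honest players update $\mathcal K$ in the same way. For honest $j$, part (b) gives $B_a(i,j)\le\Delta$. All honest inputs for $j$ are then at most $\gamma$, so $j$ is not removed. By induction, every block is regular.

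*The total blame is small.* Fix $a\in\mathcal H$. If $j$ is still in $\mathcal K$ after a review, Lemma 4(b) implies $B_a(a,j)<4m\Delta$. By item 3, one block adds at most $6\eta L\cdot6mn/\eta=36mnL$ to $B_a(a,j)$. After $j$ is removed, this total no longer changes. So at time $T$,

$$\sum_{j=1}^mB_a(a,j)\le4m^2\Delta+36m^2nL.$$

Apply (11) to part (c) of Lemma 3. Dropping the factor $1/(1-\varepsilon)$ changes each term by at most $2\varepsilon r\le4m^2r\eta$. Summing over the play slots without an audit, we get

$$\sum_{\text{no audit}}\big(\hat V-U_a(\omega,\boldsymbol Z)\big)\le(4m^2+1)\Delta+36m^2nL+4m^2r\eta T=\mathcal O(m^3n\eta T).\tag{13}$$

*The reward.* In a play slot without an audit, (6) gives $S_k(t)=y_k(\omega)+Z_k$. Hence, by (12),

$$U_a(\omega,\boldsymbol Z)\le\sum_{k\in\mathcal A_a(t)}\frac{E_k}{S_k(t)}+17mr\eta.$$

Changing each mean by at most $17m\eta$ changes $V_s/s$ by at most $17mr\eta$. Since $|\mathcal K|\ge|\mathcal H|$, we also have $\hat V\ge g_{|\mathcal H|}-17mr\eta$. By (13), the sum of $g_{|\mathcal H|}-\sum_{k\in\mathcal A_a(t)}E_k/S_k(t)$ over these slots is $\mathcal O(m^3n\eta T)$.

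Every other slot adds at most $g_{|\mathcal H|}\le r$ to this sum. There are at most $12m^2\eta T$ audit slots and $\lceil n/r\rceil L$ exploration slots, which together add $\mathcal O(m^2n\eta T)$. There are at most $(n+2m)/\eta$ calls to Agree, which add $\mathcal O(r(n+m)m^8\Lambda/\eta)=\mathcal O(m^9n^2\eta^2T)$. Finally, by item 4, passing from mean rewards to realized rewards costs at most $r\sqrt{2T\Lambda}\le n\eta T$. Dividing by $T$ completes the proof. ∎

Taking $\delta=1/T$ gives the same order of error for expected rewards.

**Note.** Theorem 1 extends to any known sharing rule under which a user of resource $k$ earns $W_k(t)\phi_k(S_k(t))$, where $\phi_k:[1:m]\to[0,1]$, as long as the feedback is still $(W_k(t),S_k(t))$. Define $V_s$ and $g_s$ with this rule. In Lemma 1, use the seed to draw an action profile from an optimal team strategy, together with a uniform cyclic shift of the members. In $U_{i,k}$, evaluate $\phi_k$ at the point of $[1:m]$ nearest to $y_k(\omega)+z$. The rest of the proof is unchanged.

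## III. Finding $g_s$ with Known $\boldsymbol E$

The definition of $V_s$ involves exponentially many load vectors, but only their marginals matter.

**Lemma 5.** *(a) $V_s$ and the vector $\boldsymbol p$ of Lemma 1 can be obtained from a linear program with $\mathcal O(mn)$ variables and constraints.*

*(b) $V_{s+s'}\ge V_s+V_{s'}$ whenever $s+s'\le m$. In particular, $g_1=V_1$.*

*Proof.* See Appendix B. ∎

We solve two special cases, both of which are used in Section IV.

### A. $r=1$, $m=n$, and $\boldsymbol E=(1,\dots,1)$

Place the team members on distinct, uniformly random resources. Since $1/(1+x)\ge1-x/2$ for integers $x\ge0$, each member earns at least $1-(m-s)/(2m)$. The other players can hold each member to this value by occupying a uniformly random set of $m-s$ resources. Hence

$$g_s=\frac{V_s}s=\frac{m+s}{2m}.\tag{14}$$

The single-player guarantee is about $1/2$. Algorithm 1 raises it linearly to $1$ as the number of honest players grows, without knowing that number.

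### B. $r=1$, $m=9$, and $\boldsymbol E=(1,1,1/6)$

Multiply all rewards by $12$, so that the means are $(12,12,2)$. Define

$$\boldsymbol x^0=(3,3,1),\quad\boldsymbol x^1=(2,3,1),\quad\boldsymbol x^2=(3,2,1),\quad\boldsymbol x^3=(3,3,0).$$

For $k\ge1$, the vector $\boldsymbol x^k\in\mathcal J_6$ is $\boldsymbol x^0$ with one unit removed from resource $k$. Let $\nu$ put the probabilities $1/20$, $1/20$, and $9/10$ on $\boldsymbol x^1$, $\boldsymbol x^2$, and $\boldsymbol x^3$.

**Lemma 6.** *In these units, the load $(1,1,1)$ earns $8$ against each of $\boldsymbol x^1,\boldsymbol x^2,\boldsymbol x^3$ and earns $7$ against $\boldsymbol x^0$. Every other load in $\mathcal J_3$ earns at most $7.91$ in expectation against $\nu$. Moreover, $g_2=8/3<V_2/2$.*

*Proof.* The values for $(1,1,1)$ follow by substitution. Up to exchanging resources 1 and 2, the other loads are $(2,1,0)$, $(3,0,0)$, $(2,0,1)$, $(1,0,2)$, and $(0,0,3)$. The first earns $9/20+8.8/20+0.9\cdot7.8=7.91$ against $\nu$. On the support of $\nu$, the others earn at most $7.2$, $7$, $16/3$, and $2$. Thus $V_3\le8$.

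Without opponents, $(1,1,1)$ earns $26$. Successive opponents on resource 1 or 2 reduce this by $6,2,1,0.6,\dots$, and on resource 3 by $1,1/3,\dots$. Six opponents remove at most $18$, so $V_3=8$.

Against seven opponents, the load $(1,1,0)$ earns at least $12/4+12/5=5.4$. So $V_2/2\ge2.7>8/3$. Every $s\ge2$ is a sum of twos and threes, and Lemma 5(b) gives $V_s\ge8s/3$. Hence $g_2=8/3$. ∎

This example shows that the minimum in (1) is needed: two players who know each other can secure strictly more than $g_2$ each.

## IV. Converse Results

**Theorem 2.** *The following hold even if the algorithm knows $\boldsymbol E$ and $|\mathcal H|$.*

*(a) For every instance, every $s$, every $T$, and every algorithm, there are a set $\mathcal H$ of size $s$ and an adversary such that $\frac1s\sum_{i\in\mathcal H}\mathbb E\{R_i(T)\}\le g_s$.*

*(b) Let $m=9$, $n=3$, $r=1$, and $\boldsymbol W(t)=(1,1,1/6)$ for all $t$. For all sufficiently large $T$ and every algorithm, there are a set $\mathcal H$ of size $2$ and an adversary such that*

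$$\mathbb P\Big\{\min_{i\in\mathcal H}R_i(T)\le g_2-\frac{T^{-1/3}}{2880}\Big\}\ge\frac12.$$

*(c) Let $m=n=3$, $r=1$, $\boldsymbol W(t)=(1,1,1)$ for all $t$, and $\mathcal H=\{1,2\}$. Suppose each key consists of a part common to all players and an independent private part. Then some adversary forces $\frac12\mathbb E\{R_1(T)+R_2(T)\}\le g_2-c$, where $c>0$ is an absolute constant.*

*Parts (a) and (b) remain true if the players can exchange private messages for free, with each other or with a trusted mediator who sees only the messages.*

*Proof.* (a) Let $s'\ge s$ attain the minimum in (1). Let players $1,\dots,s'$ follow the algorithm. Let the others draw a fresh load in each slot from a minimax strategy for the game defining $V_{s'}$. Then $\sum_{i\le s'}\mathbb E\{R_i(T)\}\le V_{s'}$. Choose $\mathcal H$ to be the $s$ players in $[1:s']$ with the smallest expected rewards. The adversary can reproduce this play, since it holds the keys of the other $s'-s$.

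(b) The argument has the form of the $T^{2/3}$ lower bounds for partial monitoring [21]: only costly actions reveal the traitor. We use the units of Section III-B.

Put $\alpha=T^{-1/3}/40$ and $N_0=\lceil T^{2/3}\rceil$. Call a slot a *clash* if two of the players $1,2,3$ pick the same resource. Call it *active* if fewer than $N_0$ clashes precede it.

For $j\in\{1,2,3\}$, define an experiment $P_j$ with $\mathcal H=\{1,2,3\}\setminus\{j\}$. The adversary runs the prescribed policy of $j$, so it knows the resource $k$ that $j$ is about to pick.

- In an active slot, with probability $\alpha$, players $4,\dots,9$ place the load $\boldsymbol x^k$. If this slot turns out not to be a clash, the policy of $j$ is given the false count $S_k(t)+1$.
- Otherwise, players $4,\dots,9$ draw their load from $\nu$.

All other feedback is true. Define the *apparent load* $\boldsymbol\xi(t)$ to be $\boldsymbol x^0$ when the count is falsified, and the true load of players $4,\dots,9$ otherwise. The vectors $\boldsymbol x^k$ and $\boldsymbol x^0$ agree outside resource $k$. So all three policies receive exactly the feedback that $\boldsymbol\xi(t)$ would produce, and the honest players earn exactly the rewards that it would produce.

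Define a reference experiment $P_0$ in which the three policies receive the feedback produced by $\boldsymbol\xi(t)$. Here $\boldsymbol\xi(t)$ is drawn from $(1-\alpha)\nu+\alpha\,\delta_{\boldsymbol x^0}$ in active slots without a clash, and from $\nu$ in all other slots, where $\delta_{\boldsymbol x}$ is the point mass at $\boldsymbol x$.

We compare the laws of the keys and the apparent loads. These determine the actions of players $1,2,3$. If messages are allowed, players $4,\dots,9$ stay silent and the mediator's coins count as a key, so the messages are determined too. The conditional laws of $\boldsymbol\xi(t)$ under $P_j$ and $P_0$ differ only in active clashes, of which there are at most $N_0$. In such a slot,

$$\mathrm{KL}\big((1-\alpha)\nu+\alpha\,\delta_{\boldsymbol x^k}\,\big\|\,\nu\big)\le\alpha^2\Big(\frac1{\nu(\boldsymbol x^k)}-1\Big)\le19\alpha^2,$$

because relative entropy is at most the $\chi^2$ divergence. The chain rule gives $\mathrm{KL}(P_j\|P_0)\le19\alpha^2N_0<0.024$. By Pinsker's inequality, the total variation distance is less than $0.11$.

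Under $P_0$, consider the total apparent reward of the three players in a slot, given their actions and the past. By Lemma 6, its mean is $8-\alpha$ in an active slot without a clash, at most $8-0.09$ in a clash, and $8$ otherwise. Either every slot is active or there are at least $N_0$ clashes. So on every path these conditional means sum to at most

$$8T-\min\{\alpha T,\ 0.09N_0\}=8T-T^{2/3}/40.$$

By Azuma's inequality, the total apparent reward is at most $8T-T^{2/3}/80$ with probability $1-o(1)$, uniformly over algorithms. In that event, one of the three players has time-average apparent reward at most $8/3-T^{-1/3}/240$.

This player differs from $j$ for two of the three values of $j$. Hence, for some $j$, the event that such a player exists in $\{1,2,3\}\setminus\{j\}$ has $P_0$-probability at least $2/3-o(1)$. Its $P_j$-probability is at least $2/3-0.11-o(1)$, which exceeds $1/2$ for large $T$. Under $P_j$ the apparent rewards of the honest players are their true rewards. Dividing by $12$ gives the claim.

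(c) Condition on the common part of the keys and on all past actions. The history restricts each honest player's private part separately. So the next actions of players 1 and 2 are conditionally independent, with laws $\boldsymbol q$ and $\boldsymbol q'$ that the adversary can compute. Let $F(\boldsymbol q,\boldsymbol q')$ be their expected total reward when the traitor picks the most harmful resource.

Against a uniformly random resource, the two players earn $5/3$ in total if their picks differ and $8/9$ if they coincide. So $F(\boldsymbol q,\boldsymbol q')\ge5/3$ would force $\boldsymbol q$ and $\boldsymbol q'$ to have disjoint supports. With three resources, one of them would be a point mass, and attacking that resource leaves only $3/2$. Thus $F<5/3$ everywhere. By compactness, $\max F<5/3$, and $5/3=2g_2$ by (14). ∎

## V. Conclusions

We determined the best long-run reward that can be guaranteed to every honest player of a resource-sharing game, given private keys from a dealer and any unknown set of traitors. It is $\min_{s'\ge s}V_{s'}/s'$, which connects the single-player value of [1] to the fully cooperative optimum. One decentralized bandit algorithm attains it for every $s$, and its convergence exponent is optimal for high-probability guarantees.

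Our keys are exponentially long in $m$, and we have not optimized the polynomial factors in Theorem 1. Theorem 2(b) does not exclude a faster rate for expected rewards alone. We also do not know the optimal guarantee when players see only a collision bit in place of the count $S_k(t)$.

## Appendix A: Proof of Lemma 4

**Signals.** A *signal* from a sender $j$ lasts $N=\lceil2^{13}m^6\Lambda\rceil$ slots. For each slot, the dealer independently draws a uniform listener in $[1:m]$ and a uniform sign $\sigma_t\in\{-1,1\}$. The sender is told $\sigma_t$. The listener is told $\sigma_t$ and that it is the listener.

An honest sender with bit $\beta$ picks a set containing resource 1 if $\beta=1$ and $\sigma_t=1$, and a set omitting it otherwise. This is possible because $r<n$. Every other honest player $a$ always picks resource 1 and computes

$$\hat\beta_a=\operatorname{clip}\Big(\frac{2m}N\sum_t\mathbf 1[a\text{ listens in slot }t]\,\sigma_tS_1(t)\Big).$$

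An honest sender sets $\hat\beta_j=\beta$.

**Claim.** *Except with probability $4m^2e^{-\Lambda}$, the honest values $\hat\beta_a$ differ by at most $\gamma$. If the sender is honest, they are also within $\gamma$ of $\beta$.*

*Proof.* By Azuma's inequality, a sum of $N$ martingale differences bounded by $m$ has absolute value at most $m\sqrt{2N\Lambda}$, except with probability $2e^{-\Lambda}$. After multiplication by $2m/N$, this is at most $\gamma/4$.

Suppose the sender is honest, and let $a\ne j$ be honest. Then $S_1(t)=|\mathcal H|-1+X_1+\beta\,\mathbf 1[\sigma_t=1]$. Flipping $\sigma_t$ when $a$ listens does not change the traitors' keys. So the terms $\mathbf 1[a\text{ listens}]\,\sigma_t(|\mathcal H|-1+X_1)$ are martingale differences for $\mathcal F_t$, and they contribute at most $\gamma/4$ in absolute value. The remaining contribution is $2m\beta/N$ times a binomial variable with parameters $N$ and $1/(2m)$. It is within $\gamma/4$ of $\beta$, except with probability $2e^{-\Lambda}$. Hence $|\hat\beta_a-\beta|\le\gamma/2$.

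Suppose the sender is a traitor. Then $\sigma_tS_1(t)$ is $\mathcal F_t$-measurable. Given $\mathcal F_t$, any two honest players $a$ and $a'$ are equally likely to listen. So the terms $(\mathbf 1[a\text{ listens}]-\mathbf 1[a'\text{ listens}])\,\sigma_tS_1(t)$ are martingale differences, and $|\hat\beta_a-\hat\beta_{a'}|\le\gamma/4$. A union bound finishes both cases. ∎

At most $T$ signals are completed. Assume that the claim holds for all of them.

**The procedure.** Let $q_a$ be the input of player $a$. Each player starts *off*. In each round $\rho=1,\dots,4m+1$, every player in turn signals whether it is *on*. Let $h_{a,j}(\rho)$ be the largest value that $a$ has obtained from the signals of $j$ in rounds $1,\dots,\rho$, with $h_{a,j}(0)=0$. Define

$$Q_a(\rho)=2mq_a+\sum_{j=1}^mh_{a,j}(\rho).$$

At $\rho=0$ and after each round, $a$ switches on permanently if $Q_a(\rho)\ge m+\rho/2$. It outputs $1$ if it is on at the end. The procedure lasts $(4m+1)mN=\mathcal O(m^8\Lambda)$ slots.

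(a) Suppose some honest player switches on. Let $\rho$ be the first index at which this happens, and let $a$ be such a player. Since $Q_a(\rho)\le3m$, we have $\rho\le4m$, so another round follows. For every honest $a'$,

$$Q_{a'}(\rho)\ge Q_a(\rho)-3m\gamma\ge m+\frac\rho2-\frac38.$$

In round $\rho+1$, the value $h_{a',a}$ rises from at most $\gamma$ to at least $1-\gamma$. This is a gain of at least $7/8$, and no other term decreases. Hence $Q_{a'}(\rho+1)\ge m+(\rho+1)/2$, and every honest player is on after that round.

(b) An honest player with input at least $1/2$ switches on at $\rho=0$. Now apply (a).

(c) While no honest player is on, each honest $a$ has $Q_a(\rho)\le2m\gamma+m\gamma+(m-1)<m$. So no honest player ever switches on. ∎

## Appendix B: Proof of Lemma 5

(a) The variables are $\mu\in\mathbb R$ and, for each $k$, a number $\tau_k$ and a probability vector $(\pi_{k,y})_{y\in[0:s]}$. Write $G_k(x)=E_k\sum_y\pi_{k,y}\,y/(y+x)$, which is linear in these variables. Consider

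$$\begin{aligned}\text{maximize}\quad&\sum_k\tau_k-\mu(m-s)r\\ \text{subject to}\quad&\tau_k\le G_k(x)+\mu x\quad\text{for all }k\in[1:n],\ x\in[0:m-s],\\&\sum_k\sum_yy\,\pi_{k,y}=sr.\end{aligned}$$

For fixed marginals $\pi_{k,\cdot}$, the optimum over $(\boldsymbol\tau,\mu)$ equals $\min_{\boldsymbol x\in\mathcal J_{m-s}}\sum_kG_k(x_k)$. This is the standard duality for separable convex allocation [22]. Summing the constraints gives one inequality. The other is trivial if $s=m$. If $s<m$, each $G_k$ has nondecreasing increments, so we can form $\boldsymbol x\in\mathcal J_{m-s}$ from the $(m-s)r$ smallest increments. Let $-\mu$ be the largest of these. Then $x_k$ minimizes $G_k(x)+\mu x$ for every $k$, which gives equality.

The marginals of any distribution on $\mathcal J_s$ are feasible, so the value of the program is at least $V_s$. Conversely, given optimal marginals, put $p_k=\frac1s\sum_yy\,\pi_{k,y}$. By the concavity argument in Lemma 1, the policy (3) earns at least $\sum_kG_k(x_k)$ against every $\boldsymbol x$. So the value is exactly $V_s$, and this $\boldsymbol p$ attains it.

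(b) Split a team of $s+s'$ players into groups of sizes $s$ and $s'$. Let the groups use their own maximin strategies independently. Each group faces a load that is independent of its own, so the groups earn at least $V_s$ and $V_{s'}$. In particular $V_s\ge sV_1$, which gives $g_1=V_1$. ∎
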